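\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sim}{\mathfrak{s}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf 3D Directed Formation Control of Solid Shapes with Global
Convergence and a Nearly Optimal Local Rate using Bearings and Distance Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how vision-based formation control scales with the size of the
formation. The followers are single integrators that measure bearings and
distance ratios in unaligned frames, without memory or communication. The target
is any point set that fills a dilate, of diameter $D$, of a fixed solid body,
with three leaders near a fixed interior point. For each fixed
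$\varepsilon\in(0,1]$ we construct an acyclic sensing graph of bounded range and
out-degree at most 12, and a control law with bounded speeds and gains. If the
leaders converge to a similar copy of their target triangle, the followers
complete the shape from every initial condition. Near the target, errors are
amplified at most polynomially in $D$ and decay with time constant
$O(D^{1+\varepsilon})$. Both properties survive all constant actuator errors up
to a size that depends on $\varepsilon$ but not on $D$. Under the same
requirements, every smooth memoryless coordinate-free law needs a time constant
of order at least $D/\log D$, and at least $D^2/\log^2D$ if the graph is
triangulated or the target is flat. The design rests on a strictly hyperbolic
system of equations satisfied by all infinitesimal similarities of space.
\end{abstract}

\section{Introduction}
Formation control laws are usually classified by what the agents sense
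\cite{oh}. Displacement-based laws need aligned frames. Coordinate-free laws do
not, and some need no unit of length either: they use bearings and ratios of
distances, which a camera can supply \cite{cao}.

Much of the work on coordinate-free laws concerns global convergence. Orthogonal
error variables give almost global convergence on acyclic graphs, from relative
positions in \cite{liu} and from bearings and ratios in the plane in
\cite{bipolar}. Mirzaeedodangeh, Mehdifar and Dimarogonas \cite{bispherical}
obtain the vision-based result in 3D, on triangulated graphs. More recently,
\cite{zhao} treats any connected graph in the plane by exchanging scalars, and
\cite{theran} characterizes local stability of directed distance-based control.

These guarantees concern a formation of fixed size. In a large formation it also
matters how long convergence takes and how much errors grow on the way. Each
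follower extrapolates from its neighbors, and the resulting errors can multiply
along the graph \cite{tanner}. This is the problem of string instability
\cite{seiler,farnam}, which also affects lateral control with onboard sensors
\cite{li}. Positive results for meshes, and scaling laws that improve with the
dimension of the network, are known when displacements are measured in aligned
frames \cite{pant,bamieh,hao,lin}. There, orientation and scale are available
everywhere. With bearings and ratios, both must travel from the leaders through
the positions of the agents themselves.

In this work we show that, for solid 3D shapes, this costs almost nothing in the
local convergence rate. Theorem~\ref{thm:main} keeps the followers' sensors, the
acyclic sensing and the global convergence of \cite{bispherical}. It adds, near
the target, polynomial amplification and the time constant
$D^{1+\varepsilon}/\varepsilon$, uniformly over constant actuator errors of size
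at most $c\varepsilon$. Information needs time of order $D$ just to cross the
formation. We know of no earlier coordinate-free law with such a guarantee. The
price is a graph that is neither minimal nor triangulated. The complementary
bounds of Theorem~\ref{thm:limits} show that triangulation has to be given up,
and that the result fails for flat targets.

The main ingredient is a rule that extrapolates from three neighbors, is exact
on infinitesimal similarities, and can be iterated indefinitely with bounded
growth of errors. It is a Lax--Friedrichs scheme \cite{rm} for a system
suggested by the equations of triply orthogonal coordinates, whose hyperbolic
character is known \cite{deturck}. Robustness comes from unequal time constants.
Unequal gains were used for other scaling purposes in \cite{hao}, and our dyadic
pattern resembles the step sizes of \cite{silver}. The body is covered by a
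standard chain of Whitney balls.

\section{Problem Formulation}
Consider $n$ point agents with positions $p_l\in\R^3$ and distinct target
positions $p_l^*$. Agents $1,2,3$ are \emph{leaders}, whose continuous motion is
given. It may, for instance, be generated by the laws for the first three agents
in \cite{bispherical}. The \emph{followers} obey
\begin{equation}\label{dyn}
\dot p_l=\Gamma_lu_l,\qquad \|\Gamma_l-I\|\le\delta,\qquad l\ge4.
\end{equation}
The unknown constant matrix $\Gamma_l\in\R^{3\times3}$ models gain errors and
misalignment of the actuators. We write $\Gamma=\operatorname{diag}(\Gamma_l)$.

Follower $l$ senses a set $\N_l$ of neighbors, and these sets define the
directed sensing graph. A \emph{law} gives $u_l$ as a function of $p_l$ and
$p_j$, $j\in\N_l$, that vanishes at the target. In particular, laws are
memoryless. A \emph{similarity} is a map $S(p)=\alpha Rp+a$ with $\alpha>0$,
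$R\in\mathrm{SO}(3)$ and $a\in\R^3$. A law is \emph{coordinate-free} if
\begin{equation}\label{equiv}
u_l(Sp)=R\,u_l(p)
\end{equation}
whenever $\alpha=1$, and \emph{vision-based} if \eqref{equiv} holds for all
$\alpha>0$. A vision-based law can be evaluated from bearings and distance
ratios in any right-handed local frame.

Fix an open set $U_1\subset\R^3$ of diameter one that contains the origin and is
a John domain \cite{john}. This means that, for some $\beta>0$, each $p\in U_1$
is joined to $0$ in $U_1$ by a curve $\gamma$, parametrized by arc length from
$p$, with
\begin{equation}\label{john}
\operatorname{dist}(\gamma(t),\partial U_1)\ge\beta t .
\end{equation}
Bounded convex domains and bounded connected Lipschitz domains have this
property, and it is invariant under dilation.

\begin{assumption}\label{as:solid}
For some $D\ge3$, the target points lie in $U=DU_1$, and every point of $U$ is
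within distance one of a target point. The points $p_1^*,p_2^*,p_3^*$ are within
distance $10$ of the origin and span a triangle of area at least one.
\end{assumption}

No lattice structure or genericity is assumed. The letters $c,C$ denote positive
constants that depend only on $U_1$ and may change from line to line.

For a law that is $C^1$ near the target, let $A_{lj}=\partial u_l/\partial p_j$
at $p^*$, and let $A=(A_{lj})_{l,j\ge4}$. The \emph{gain} of the law is
$K=\max_l\sum_{j\in\N_l}\|A_{lj}\|$. Its \emph{range} is the largest target
length of an edge. Stacked vectors carry the norm $|x|_\infty=\max_l|x_l|$. The
law has \emph{amplification} $M$ and \emph{time constant} $T$ at tolerance
$\delta$ if
\begin{equation}\label{perf}
\|e^{t\Gamma A}\|_\infty\le Me^{-t/T},\qquad t\ge0,
\end{equation}
for every $\Gamma$ allowed in \eqref{dyn}. The objective is a globally
convergent vision-based law, with range and gain independent of $D$, for which
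$M$ is polynomial in $D$ and $T$ is as small as possible. Throughout
Sections~\ref{sec:prop} and~\ref{sec:ctrl} we fix
\begin{equation}\label{T}
\varepsilon\in[1/\log D,\,1],\qquad T=D^{1+\varepsilon}/\varepsilon .
\end{equation}
Note that $4\le T\le D^3$.

\section{Propagation of Similarity Fields}\label{sec:prop}
Let $\Sim$ be the seven-dimensional space of \emph{similarity fields}
$\xi(p)=a+\Omega p$, where $\Omega$ is a multiple of the identity plus a
skew-symmetric matrix. Such a field is determined by its values at three
noncollinear points.

We first build an abstract acyclic network. A \emph{node} $\nu$ has a site
$q_\nu\in\R^3$ and a time constant $\tau_\nu$. It carries a field
$\xi_\nu\in\Sim$, whose squared norm is $|\xi_\nu(q_\nu)|^2+\|\Omega_\nu\|_F^2$.
It also has a linear \emph{rule} $\Phi_\nu$ that maps the fields of some earlier
nodes, its \emph{inputs}, to $\Sim$. Every rule will be \emph{exact}:
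$\Phi_\nu(\xi,\dots,\xi)=\xi$. Families of nodes carry the $\ell^2$ norm, and
spaces are complexified where needed. Section~\ref{sec:ctrl} realizes each node
by three agents.

\subsection{A Stable Marching Rule}
Take an orthonormal frame $e_1,e_2,e_3$. For $\kappa=\kappa_1e_1+\kappa_2e_2$ put
\begin{equation}\label{J}
J(\kappa)=\begin{bmatrix}
2\kappa_1&-2\kappa_2&-\kappa_1\\
-2\kappa_2&-2\kappa_1&-\kappa_2\\
\kappa_1/2&\kappa_2/2&0\end{bmatrix}.
\end{equation}
Every $\xi\in\Sim$ satisfies
\begin{equation}\label{pde}
\partial_3\xi=J(e_1)\partial_1\xi+J(e_2)\partial_2\xi .
\end{equation}
Indeed, the rows of the right side are
$2(\Omega_{11}-\Omega_{22})-\Omega_{31}$,
$-2(\Omega_{12}+\Omega_{21})-\Omega_{32}$ and $(\Omega_{11}+\Omega_{22})/2$.
These equal $\Omega_{13}$, $\Omega_{23}$ and $\Omega_{33}$.

For $\kappa=(\cos\phi,\sin\phi)$, expansion gives
\begin{equation}\label{char}
\det(\lambda I-J(\kappa))=\lambda^3-\tfrac72\lambda+\cos3\phi .
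\end{equation}
The signs of this polynomial alternate at $\lambda=-3,-1,1,3$, so it has three
distinct real roots in $(-3,3)$. Thus \eqref{pde} is strictly hyperbolic. By
compactness and homogeneity there is $\Lambda\ge1$ such that every $J(\kappa)$
with $\kappa$ real has an eigenbasis of condition number at most $\Lambda$.

Let $v_1,v_2,v_3$ be unit vectors at $120^\circ$ to each other in the plane of
$e_1,e_2$, and set
\begin{equation}\label{B}
h=\frac1{20\Lambda},\qquad B_i=\frac13I+\frac{2h}3J(v_i).
\end{equation}
We have $\sum v_i=0$, and $\sum v_iv_i^\top$ is $3/2$ times the projection onto
that plane. Hence \eqref{pde} gives
\begin{equation}\label{exact}
\sum_{i=1}^3B_i\,\xi(q-he_3+v_i)=\xi(q),\qquad\xi\in\Sim .
\end{equation}

\begin{lemma}\label{lem:power}
If $z_1,z_2,z_3\in\mathbb C$ have modulus one, then
$\|(\sum_iz_iB_i)^j\|\le\Lambda$ for all $j\ge0$.
\end{lemma}
\begin{proof}
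After multiplication by a common phase, we may assume that $m=\frac13\sum z_i$
lies in $[0,1]$. Then
\[
\sum z_iB_i=mI+\mathrm ihJ(\kappa)+hJ(\kappa'),
\]
where $\kappa=\frac23\sum(\operatorname{Im}z_i)v_i$ and
$\kappa'=\frac23\sum(\re z_i-1)v_i$. Clearly $|\kappa'|\le2(1-m)$. Since
$\sum\operatorname{Im}z_i=0$,
\[
|\kappa|^2=\tfrac23\sum(\operatorname{Im}z_i)^2
\le\tfrac43\sum(1-\re z_i)=4(1-m).
\]
Use the norm in which the above eigenbasis of $J(\kappa)$ is orthonormal. In
this norm $mI+\mathrm ihJ(\kappa)$ has norm at most
\[
\sqrt{m^2+36h^2(1-m)}\le1-\tfrac12(1-36h^2)(1-m).
\]
Also $\|J(\kappa')\|\le4|\kappa'|$ in the Euclidean norm, so $hJ(\kappa')$ has
norm at most $8h\Lambda(1-m)=\frac25(1-m)$. Since $36h^2\le0.09$, the sum has
norm at most one. Returning to the Euclidean norm costs a factor $\Lambda$.
\end{proof}

The \emph{marching rule} at a site $q$ has three inputs, with sites
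$q-he_3+v_i$. Let $y_i$ be the value of input $i$ at its own site. The output is
the field whose value at $q$ is $\sum B_iy_i$ and whose matrix $\Omega$ is that
of the least-squares fit in $\Sim$ to $y_1,y_2,y_3$. By \eqref{exact} this rule
is exact.

Let $\mathcal L$ be the planar lattice generated by the $v_i-v_j$. For a base
point $q_0$ define the layers
\begin{equation}\label{layers}
\mathcal L_k=q_0+khe_3-kv_1+\mathcal L,\qquad k\in\mathbb Z .
\end{equation}
The inputs of a site in $\mathcal L_k$ lie in $\mathcal L_{k-1}$, so the rule
defines a bounded operator $\mathcal B$ from each layer to the next. The values
at the sites evolve by a convolution whose Fourier symbol has the form
$\sum z_iB_i$. The matrices $\Omega$ are bounded local linear functions of the
previous values, and are not fed back. By Plancherel's theorem and
Lemma~\ref{lem:power}, there is an absolute constant $C_1$ with
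\begin{equation}\label{star}
\|\xi\|\le\|\xi\|_*:=\sup_{j\ge0}\|\mathcal B^j\xi\|\le C_1\|\xi\| .
\end{equation}
In the norm $\|\cdot\|_*$, the operator $\mathcal B$ is nonexpansive.

\begin{remark}
The upper left $2\times2$ block of \eqref{J} acts only on the distortion of the
triangle of inputs, so it does not affect exactness. Without it, the rule simply
extends the best-fitting field, and \eqref{char} becomes $\lambda^3+\lambda/2$,
which has imaginary roots. In two dimensions there is no such block to choose:
the only system of the form \eqref{pde} is the Cauchy--Riemann system, which is
elliptic.
\end{remark}

\subsection{Time Constants}
Actuator errors can make each layer slightly expansive. We offset this with
occasional slow layers. Let
\begin{equation}\label{tau}
\tau_k=(\text{largest power of two dividing }k)^{1+\varepsilon}.
\end{equation}
If $P$ is a power of two, summing a geometric series gives
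\begin{equation}\label{sum}
\sum_{0<k<P}\tau_k=\frac P2\,\frac{P^\varepsilon-1}{2^\varepsilon-1}
\le\frac{P^{1+\varepsilon}}\varepsilon .
\end{equation}
In particular $\sum_{1\le k\le D/8}\tau_k\le T/4$.

\begin{lemma}\label{lem:ruler}
Let $\re s\ge-2/T$. For every interval of integers $\mathcal I\subset[1,D/8]$,
\[
\prod_{k\in\mathcal I}
\frac{1+\frac\varepsilon{30}\min\{1,|s|\tau_k\}}{|1+s\tau_k|}\le6 .
\]
\end{lemma}
\begin{proof}
The case $s=0$ is trivial. Otherwise let $P\ge1$ be the least power of two with
$|s|P^{1+\varepsilon}\ge5$. If $P$ divides $k$, the denominator is at least $4$,
so the factor is at most $1/2$.

If $P>1$, then $|s|P^{1+\varepsilon}<20$. Between consecutive multiples of $P$
the sequence $\tau_k$ repeats $\tau_1,\dots,\tau_{P-1}$. By \eqref{sum}, the
numerators in one such gap have product at most $e^{2/3}<2$. If $\mathcal I$
contains $j$ multiples of $P$, it meets at most $j+1$ gaps. Finally,
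$|1+s\tau_k|\ge1-2\tau_k/T\ge e^{-4\tau_k/T}$, so the denominators in all gaps
together contribute at most $e$. The product is at most $2^{-j}2^{j+1}e<6$.
\end{proof}

A \emph{response} of a network to forcing terms $d_\nu$ is a family of fields
satisfying
\begin{equation}\label{resp}
\xi_\nu=\frac{I+E_\nu}{1+s\tau_\nu}\,\Phi_\nu(\text{inputs})+d_\nu
\end{equation}
for some $s$ and some linear maps $E_\nu$ with
\begin{equation}\label{E}
\re s\ge-\frac2T,\qquad
\|E_\nu\|\le\frac{\varepsilon}{30C_1}\min\{1,|s|\tau_\nu\}.
\end{equation}
We will see that the resolvent equation of the closed loop has this form.

\subsection{Growing the Network from the Leaders}
A \emph{chart} on a closed ball $\mathbb B(o,r)$ is a family of nodes with one
site at each point of $\mathbb Z^3\cap\mathbb B(o,r)$. The next lemma enlarges a
chart by a fixed ratio, at the cost of a factor that does not depend on $r$.

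\begin{lemma}\label{lem:ext}
There are absolute constants $\theta\in(0,1)$, $r_0\ge2$ and $C_2$ such that a
chart on $\mathbb B(o,r)$, with $r_0\le r\le D$, extends to a chart on
$\mathbb B(o,(1+\theta)r)$ by adding nodes with the following properties.
\begin{enumerate}
\item[(i)] Their sites lie in the shell $r/2\le|p-o|\le2r$, and at most $C_2$
of them lie in any unit ball.
\item[(ii)] Each has at most four inputs, all within distance $2$, an exact rule
of norm at most $C_2$, and $1\le\tau_\nu\le T/4$.
\item[(iii)] In every response, the added nodes and the old chart satisfy
$\|\xi\|_{\rm added}\le C_2(\|\xi\|_{\rm old}+D\|d\|)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\theta=h^2/48$, $w=hr/4$ and $k_0=\lfloor w/4\rfloor$. Take $r_0$ so large
that $\theta r\ge2$ and $w\le8k_0$. Note that $w\le D/8$.

\emph{Construction.} For a unit vector $e_3$, form the layers \eqref{layers}
with $q_0=o+(r-hw/2)e_3$. For $1\le k\le w$, place a node with time constant
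$\tau_k$ at each point of $\mathcal L_k$ within distance $w-k$ of the axis
$o+\R e_3$. These sites fill a cone of radius $w$ and height $hw$, which lies in
the shell. For $k\ge2$, the three marching inputs of a node are again nodes of
the cone.

Nodes with $k>k_0$ use the marching rule. A site with $k\le k_0$ has height at
most $r-hw/4=r-w^2/r$ above $o$ and is within $w$ of the axis. It therefore lies
in $\mathbb B(o,r)$, within distance $2$ of a node of the old chart. Its rule is
$1-1/k$ times the marching rule plus $1/k$ times the field of that old node.

Build one cone for each $e_3$ in a fixed finite $\theta$-net of the unit sphere.
The midpoint of the axis of a cone is $o+re_3$, and the ball of radius
$hw/4=3\theta r$ about it lies in the interior of the cone. Every point with
$r<|p-o|\le(1+\theta)r$ is within $2\theta r$ of one such midpoint. Every point
of space is within distance $2$ of $\bigcup_k\mathcal L_k$. So each missing node
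of the larger chart has a cone node within distance $2$. Let it copy that node,
with time constant one. This gives (i) and (ii).

\emph{Estimate.} Fix a cone. Extend \eqref{resp} to the full layers, setting
$E_\nu$, $d_\nu$ and the old-chart input to zero outside the cone. This does not
change the fields in the cone. Let $\xi^k,y^k,d^k$ be the fields, old-chart
inputs and forcing terms in layer $k$.

By \eqref{star} and \eqref{E}, the $\|\cdot\|_*$-norm of
$\operatorname{diag}(I+E_\nu)/(1+s\tau_k)$ is at most the $k$th factor in
Lemma~\ref{lem:ruler}. Put $k'=\min\{k,k_0\}$. When the recursion is unrolled,
the input $y^j$ with $j\le k'$ enters $\xi^k$ with the scalar weight
\[
\frac1j\prod_{i=j+1}^{k'}\Big(1-\frac1i\Big)=\frac1{k'} .
\]
Since $\mathcal B$ is nonexpansive, Lemma~\ref{lem:ruler} gives
\begin{equation}\label{layerbound}
\|\xi^k\|\le6C_1\Big(\frac1{k'}\sum_{j\le k'}\|y^j\|+\sum_{j\le k}\|d^j\|\Big).
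\end{equation}
For $k\le k_0$ use Hardy's inequality \cite[Thm.~326]{hlp},
$\sum_k(\frac1k\sum_{j\le k}a_j)^2\le4\sum_ja_j^2$. For each of the at most
$8k_0$ other layers, the squared average in \eqref{layerbound} is at most
$k_0^{-1}\sum_j\|y^j\|^2$. Hence
\[
\sum_k\|\xi^k\|^2\le72C_1^2\Big(12\sum_j\|y^j\|^2+w^2\|d\|^2\Big).
\]
Each node is an input of boundedly many added nodes, the norms at nearby sites
are uniformly equivalent, and the number of cones is fixed. For the copying
nodes, $\|I+E_\nu\|/|1+s|\le4$. Summing proves (iii).
\end{proof}

\begin{lemma}\label{lem:net}
Let $V$ be a dilate of $U_1$ of diameter at most $D$, let
$\rho(p)=\operatorname{dist}(p,\partial V)$, and suppose $\rho(0)\ge4r_0$. There
is an acyclic network with a single source node, sited at $0$, such that:
\begin{enumerate}
\item[(i)] all sites lie in $V$ and have $\rho\ge2$, any ball of radius $3$
contains the sites of at most $C_3$ nodes, with $C_3$ absolute, and every point
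of $V$ is within distance $C$ of a site;
\item[(ii)] every other node has at most four inputs, all within distance $C$,
an exact rule of norm at most $C$, and $1\le\tau_\nu\le T/4$;
\item[(iii)] if the source field is zero, every response satisfies
$\max_\nu\|\xi_\nu\|\le D^C\max_\nu\|d_\nu\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta'=\theta/20$. Choose a maximal set $\mathcal O\ni0$ of points of $V$
with $\rho\ge4r_0$ such that $|o-o'|\ge\theta'\min\{\rho(o),\rho(o')\}$ for
distinct members. Associate with $o$ the ball
$\mathbb B_o=\mathbb B(o,\rho(o)/4)$. Say that $o$ \emph{feeds} $o'$ if
$|o-o'|\le\theta\rho(o)/5$. Since $\rho$ is $1$-Lipschitz, $\mathbb B_{o'}$ then
lies in the $(1+\theta)$-fold enlargement of $\mathbb B_o$.

Given $p\in V$, let $\gamma$ be its curve in \eqref{john}, of length
$\ell\le D/\beta$, and let $t_0=4r_0/\beta$. If $\ell\le t_0$, then $p$ is
within $t_0$ of the source. Otherwise put
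$t_{i+1}=\min\{(1+\theta'\beta)t_i,\ell\}$ and $\gamma_i=\gamma(t_i)$. The
origin is reached in at most $C\log D$ steps. Moreover $\rho(\gamma_i)\ge4r_0$
and $|\gamma_i-\gamma_{i+1}|\le\theta'\rho(\gamma_{i+1})$. By maximality there
are $o_i\in\mathcal O$ with
$|o_i-\gamma_i|\le\theta'\min\{\rho(o_i),\rho(\gamma_i)\}$, the last one being
$0$. Then
\[
|o_i-o_{i+1}|\le(3+\theta')(1+\theta')\theta'\rho(o_{i+1})
\le\theta\rho(o_{i+1})/5,
\]
so $o_{i+1}$ feeds $o_i$. Also $p$ is within $t_0$ of $\mathbb B_{o_0}$. A
breadth-first search from $0$ therefore gives a tree of balls, of depth at most
$C\log D$, that comes within distance $C$ of every point of $V$.

Precede its root $\mathbb B_0$ by the concentric balls of radii
$(1+\theta)^{-i}\rho(0)/4\ge r_0$, in increasing order. The smallest has radius
at most $2r_0$. Give it a chart whose nodes copy the source with time constant
one. Going down the tree, apply Lemma~\ref{lem:ext} once to each ball, and
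restrict the enlarged chart to each of its children.

The shells of the concentric balls overlap a bounded number of times. If $p$
lies in the shell of $\mathbb B_o$, then $\frac23\rho(p)\le\rho(o)\le2\rho(p)$
and $|p-o|\le\rho(p)$. The separation of $\mathcal O$ bounds the number of such
$o$ by an absolute constant. This proves (i) and (ii). The norms $a_g$ of
successive charts along a branch satisfy $a_0\le\|d\|$ and
$a_{g+1}\le(1+C_2)a_g+C_2D\|d\|$. There are at most $C\log D$ steps and at most
$CD^3$ nodes, so (iii) follows from Lemma~\ref{lem:ext}(iii).
\end{proof}

\section{Proposed Controller}\label{sec:ctrl}
\subsection{Sensing Graph and Formation Errors}
Enlarge the unit of length by an absolute factor, so that every ball of radius
$1/10$ in $U$ contains more than $3C_3+3$ target points. This is possible by
Assumption~\ref{as:solid}. Take the network of Lemma~\ref{lem:net} for $U$ in
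these units. If $\rho(0)<4r_0$, then $D\le C$, and we use the source node alone.

Assign the leaders to the source. To every other node $\nu$ assign three
followers whose targets are within $1/10$ of $q_\nu$, $q_\nu+(1,0,0)$ and
$q_\nu+(0,1,0)$. Only nodes within distance $3$ compete for an agent, so a
greedy choice uses no agent twice. These triangles are uniformly nondegenerate.
Hence the least-squares map $F_\nu$, from the displacements of the three agents
to $\Sim$, has norm at most $C$ and recovers every similarity field from its
three values.

An agent $l$ of node $\nu$ senses the agents of the inputs $\nu_1,\nu_2,\dots$
of $\nu$, and has time constant $\tau_{(l)}=\tau_\nu$. Define matrices $W_{lj}$
by
\begin{equation}\label{W}
\sum_{j\in\N_l}W_{lj}x_j=\Phi_\nu(F_{\nu_1}x,F_{\nu_2}x,\dots)(p_l^*).
\end{equation}
An unassigned follower senses the three agents of a nearest node $\nu$. It has
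$\tau_{(l)}=1$, and the right side of \eqref{W} is replaced by
$(F_\nu x)(p_l^*)$. No agent senses it. In both cases $\|W_{lj}\|\le C$, and
exactness gives
\begin{equation}\label{Wexact}
\sum_{j\in\N_l}W_{lj}\,\xi(p_j^*)=\xi(p_l^*),\qquad\xi\in\Sim .
\end{equation}

For each follower $l$, fix three of its neighbors $j_1,j_2,j_3$ that belong to
one node. When they are not collinear, let $S_p$ be the unique similarity that
sends $p_{j_1}^*$ to $p_{j_1}$, sends $p_{j_2}^*$ to $p_{j_2}$, and sends
$p_{j_3}^*$ into the half-plane that is bounded by the line $p_{j_1}p_{j_2}$ and
contains $p_{j_3}$. It carries the target bispherical coordinate system of
\cite{bispherical} to the current one. Put $r_j=S_p^{-1}(p_j)-p_j^*$ for
$j\in\N_l$.

Let $\chi_l\in[0,1]$ be a fixed smooth cutoff function of $\sum_j|r_j|^2$. It
equals one near zero, and its support is so small that the triangle $j_1j_2j_3$
stays uniformly nondegenerate there. Set $\chi_l=0$ when that triangle is
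degenerate. With $\bar p_l$ the centroid of the neighbors, define
\begin{equation}\label{phat}
\hat p_l=(1-\chi_l)\bar p_l
+\chi_l\,S_p\Big(p_l^*+\sum_{j\in\N_l}W_{lj}r_j\Big).
\end{equation}
The \emph{formation error} of agent $l$ is $\hat p_l-p_l$. The map $\hat p_l$
commutes with similarities and equals $p_l^*$ at the target. It is smooth
wherever the neighbors do not all coincide, since $\chi_l$ vanishes near every
such configuration in which $S_p$ is undefined. A displacement $x$ of the target
changes $S_p$ to first order by some $\xi\in\Sim$. By \eqref{Wexact}, it changes
$\hat p_l$ to first order by
\begin{equation}\label{lin}
\xi(p_l^*)+\sum_jW_{lj}\big(x_j-\xi(p_j^*)\big)=\sum_jW_{lj}x_j .
\end{equation}

\subsection{Proposed Control Law and Stability Analysis}
The control law is
\begin{equation}\label{law}
u_l=\frac{\hat p_l-p_l}{\tau_{(l)}\sigma_l},\qquad
\sigma_l=\Bigg(\frac{\sum_{j\in\N_l}|p_j-p_l|^2}
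{\sum_{j\in\N_l}|p_j^*-p_l^*|^2}\Bigg)^{1/2}.
\end{equation}
It is smooth except where $l$ and all its neighbors coincide. There we set
$u_l=0$, and we understand solutions in the sense of Filippov. Write
$x=(p_l-p_l^*)_{l\ge4}$ and $\bar v=\sup_{t\ge0}\max_{i\le3}|p_i(t)-p_i^*|$.

\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $U_1$, with the following property. Let
Assumption~\ref{as:solid} hold, let $\varepsilon$ and $T$ be as in \eqref{T},
and let $\delta\le c\varepsilon$. Then for all constant $\Gamma_l$ as in
\eqref{dyn}:
\begin{enumerate}
\item[(i)] The sensing graph is acyclic and $|\N_l|\le12$. The law \eqref{law}
is vision-based, and its range, gain and speeds are at most $C$.
\item[(ii)] If $p_i(t)\to S(p_i^*)$ for $i=1,2,3$ and some similarity $S$, then
every solution, from every initial position of the followers, satisfies
$p_l(t)\to S(p_l^*)$ for all $l$.
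\item[(iii)] The bound \eqref{perf} holds with $M=D^C$. Moreover, if
$|x(0)|_\infty+\bar v\le D^{-C}$, the nonlinear system satisfies
\begin{equation}\label{iss}
|x(t)|_\infty\le D^C\big(e^{-t/T}|x(0)|_\infty+\bar v\big),\quad t\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
We take $c\le1/4$.

(i) The network is acyclic, and a node has at most four inputs of three agents
each. A similarity multiplies $\hat p_l-p_l$ by $\alpha R$ and $\sigma_l$ by
$\alpha$, which gives \eqref{equiv}. The scale of $S_p$ is at most $C\sigma_l$,
and the $r_j$ are bounded where $\chi_l\ne0$. So $|\hat p_l-p_l|\le C\sigma_l$
and $|u_l|\le C$. The range is bounded by Lemma~\ref{lem:net}, and the gain by
\eqref{lin}.

(ii) The right side of the closed loop is bounded and measurable, so solutions
exist for all $t\ge0$. We argue by induction along the graph. Suppose that the
neighbors of $l$ converge to their images under $S$. Then
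$\hat p_l\to S(p_l^*)$. The neighbors have distinct limits, so $\sigma_l$ is
eventually bounded away from zero, and the equation of agent $l$ then holds in
the classical sense. For $z=p_l-S(p_l^*)$,
\[
\frac12\frac{d}{dt}|z|^2\le\frac{|z|}{\tau_{(l)}\sigma_l}
\Big(\tfrac54|\hat p_l-S(p_l^*)|-\tfrac34|z|\Big).
\]
Thus $z$ is bounded. Then $\sigma_l$ is bounded above, and the same inequality
gives $z\to0$.

(iii) The matrix $\Gamma A$ is block triangular, with diagonal blocks
$-\Gamma_l/\tau_{(l)}$. As $\tau_{(l)}\le T/4$, its eigenvalues have real part
at most $-3/T$. Let $\re s\ge-2/T$ and $(sI-\Gamma A)X=b$, and put $X_i=0$ for
the leaders. Write $\zeta=s\tau_{(l)}$, so that $\re\zeta\ge-1/2$. By
\eqref{lin},
\begin{equation}\label{row}
X_l=(\zeta I+\Gamma_l)^{-1}\Big(\Gamma_l\sum_jW_{lj}X_j+\tau_{(l)}b_l\Big).
\end{equation}
We have $\|(\zeta I+\Gamma_l)^{-1}\|\le2/|1+\zeta|\le4$ and
\[
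(\zeta I+\Gamma_l)^{-1}\Gamma_l
=\frac{I+\zeta(\zeta I+\Gamma_l)^{-1}(\Gamma_l-I)}{1+\zeta}.
\]
The second term of the numerator has norm at most $6\delta\min\{1,|\zeta|\}$.

The three agents of a node share the same $\zeta$ and the same field in
\eqref{W}. Apply $F_\nu$ to their equations \eqref{row}. The fields
$\xi_\nu=F_\nu X$ then satisfy \eqref{resp} with
\[
\|E_\nu\|\le C\delta\min\{1,|s|\tau_\nu\},\qquad\|d_\nu\|\le CT|b|_\infty .
\]
For $c$ small, \eqref{E} holds. Lemma~\ref{lem:net} bounds all $\xi_\nu$, and
\eqref{W} and \eqref{row} then bound every $X_l$, including those of the
unassigned followers. Hence
\begin{equation}\label{resolvent}
\|(sI-\Gamma A)^{-1}\|_\infty\le D^C,\qquad\re s\ge-2/T .
\end{equation}
Write $e^{t\Gamma A}$ as a Cauchy integral over the boundary of
$\{\re s\le-2/T,\ |s|\le\|\Gamma A\|_\infty+1\}$. This contour has length at
most $C$. The resolvent is bounded by \eqref{resolvent} on its straight part and
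by one on its arc. Therefore
\begin{equation}\label{semigroup}
\|e^{t\Gamma A}\|_\infty\le M_0e^{-2t/T},\qquad M_0=D^C .
\end{equation}

The triangles are uniformly nondegenerate, so the first and second derivatives
of \eqref{law} are uniformly bounded within a distance $c_4$ of the target.
There $\dot x=\Gamma Ax+g$ with $|g|_\infty\le C_4(|x|_\infty^2+\bar v)$, where
$c_4,C_4$ depend only on $U_1$. As long as
$|x|_\infty\le\min\{c_4,1/(C_4M_0T)\}$, variation of constants and Gronwall's
inequality give
\[
|x(t)|_\infty\le M_0e^{-t/T}|x(0)|_\infty+C_4M_0T\bar v .
\]
If $|x(0)|_\infty+\bar v\le D^{-C}$ with $C$ large, the right side stays
strictly below that threshold. So the estimate holds for all $t$.
\end{proof}

\begin{remark}
For fixed $\varepsilon$, the tolerance $c\varepsilon$ does not shrink as the
formation grows. The choice $\varepsilon=1/\log D$ gives $T=eD\log D$ at
tolerance $c/\log D$. Part (ii) is global but gives no rate, and the
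quantitative part (iii) is local. Collisions during large transients are not
excluded. The constants are large, and we have not tried to optimize them.
\end{remark}

\section{Performance Limits}
The following bounds place Theorem~\ref{thm:main} among the alternatives. As in
\cite[Assumption~1]{bispherical}, a graph is \emph{triangulated} if each
follower has three neighbors, all of smaller index and pairwise adjacent.

\begin{theorem}\label{thm:limits}
Consider any target, any sensing graph, and any coordinate-free law that is
$C^1$ near the target, has gain $K$, and satisfies \eqref{perf} at a tolerance
$\delta\in(0,1]$. Choose the unit of length so that the range and the sides of
the leaders' triangle are at most one. Suppose that some target point is at
distance $H\ge4$ from that triangle. Then:
\begin{enumerate}
\item[(i)] $T\ge H/(20K\log 2M)$;
\item[(ii)] if the law is vision-based, then $MT\ge H^2/(2K)$;
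\item[(iii)] if the graph is triangulated, or the target lies within distance
one of a plane, then $T\ge c_5\delta H^2/(K\log^24M)$, with $c_5>0$ absolute.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For large solid targets and bounded range, $H$ is of order $D$. Keep the gain
bounded, and fix $\varepsilon<1$ and $\delta>0$. By (i), with polynomial
amplification the exponent $1+\varepsilon$ in Theorem~\ref{thm:main} cannot be
lowered below one. By (ii), the factor $D^C$ cannot be replaced by a constant.
By (iii), a law on a triangulated graph that attained the time constant
\eqref{T} would have amplification at least $\exp(c'D^{(1-\varepsilon)/2})$,
with $c'>0$ independent of $D$. This covers the bispherical law for every
bounded choice of gains.

\section{Conclusion}
For solid 3D targets, bearings and distance ratios suffice for global shape
convergence together with polynomial local amplification and a nearly linear
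local time constant, in spite of small constant actuator errors. The mechanism
is a hyperbolic propagation of position, orientation and scale through the
volume of the formation. It remains open whether three neighbors per follower
suffice, whether the loss $D^\varepsilon$ is necessary at a fixed tolerance, and
whether a comparable time bound holds from distant initial conditions.

\appendices
\section{Proof of Theorem \ref{thm:limits}}
Let $m$ be the follower at distance $H$. For vectors $\psi_j$ attached to all
agents, put $(\mathcal A\psi)_l=A_{ll}\psi_l+\sum_{j\in\N_l}A_{lj}\psi_j$. By
\eqref{equiv}, $\mathcal A$ annihilates infinitesimal rigid motions, and all of
$\Sim$ if the law is vision-based. So if $\xi$ is such a field and
$\xi(p_l^*)=\psi_l$, then
\begin{equation}\label{defect}
|(\mathcal A\psi)_l|\le K\max_{j\in\N_l}|\psi_j-\xi(p_j^*)| .
\end{equation}
Translation invariance gives $\|A\|_\infty\le2K$, and hence $KT\ge1/2$. For a
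unit vector $a_0$, let $\mathbf a$ be the stacked vector equal to $a_0$ at every
follower.

(i) Every path from $m$ to a leader has at least $H$ edges, so
$(A^k\mathbf a)_m=0$ for $1\le k<H$. At $t=H/(20K)$,
\[
|(e^{tA}\mathbf a)_m-a_0|\le\sum_{k\ge H}(2eKt/k)^k\le\tfrac12 .
\]
Thus $Me^{-t/T}\ge1/2$.

(ii) Let $Q(v)=2(a_0\cdot v)v-|v|^2a_0$ and $\psi_j=Q(p_j^*-p_1^*)$. Then
$|Q(v)|=|v|^2$. Every first-order Taylor polynomial of $Q$ belongs to $\Sim$,
and the remainder at increment $v$ is $Q(v)$. By \eqref{defect},
$|\mathcal A\psi|_\infty\le K$. Since $|\psi_j|\le1$ at the leaders, the
follower part $\psi_F$ satisfies $|A\psi_F|_\infty\le2K$. Finally
$\|A^{-1}\|_\infty\le MT$ and $|\psi_m|\ge H^2$.

(iii) We first show that if $\psi=a_0$ at the leaders, then
\begin{equation}\label{test}
|(\mathcal A\psi)_l|\le\frac{\delta}{8T}|\psi_l|\ \ \forall l\ge4
\quad\Longrightarrow\quad|\psi_m|\le2M .
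\end{equation}
Choose a block diagonal $Y$, with blocks of norm at most one, such that
$\mathcal A\psi=\frac\delta{8T}Y\psi_F$. For $y\in[-1,1]$, the matrix
$\Gamma=(I+y\delta Y/2)^{-1}$ is allowed in \eqref{dyn}. Integrating
$t^{k-1}e^{t\Gamma A}/(k-1)!$ and using \eqref{perf} gives
\[
\big\|\big(A^{-1}(I+y\delta Y/2)\big)^k\big\|_\infty\le MT^k .
\]
By Chebyshev's theorem, the coefficient of $y^k$ in a polynomial of degree at
most $k$ is bounded by $2^k$ times its maximum modulus on $[-1,1]$. Applied to
linear functionals of the matrix above, this gives
$\|(A^{-1}Y)^k\|_\infty\le M(4T/\delta)^k$. Iterating
$\psi_F=\mathbf a+\frac\delta{8T}A^{-1}Y\psi_F$ proves \eqref{test}.

\emph{Flat targets.} Choose coordinates $(y_1,y_2,y_3)$ with $|y_3|\le1$ on the
target, $y_1\le0$ at the leaders, and $y_1\ge H/2$ at $m$. Put
$\lambda=(\delta/(40KT))^{1/2}\le1$ and $f(y)=\cosh(\lambda\max\{y,0\})$. Sample
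the field $\psi=f(y_1)e_3-y_3f'(y_1)e_1$ at the target points. At agent $l$,
compare it with the rigid field whose matrix is
$f'(y_1)(e_3e_1^\top-e_1e_3^\top)$. Since $0\le f''\le\lambda^2f$ and
$|\psi|\ge f$, Taylor's formula and \eqref{defect} give
\[
|(\mathcal A\psi)_l|\le\tfrac32K\lambda^2e^\lambda|\psi_l|
\le5K\lambda^2|\psi_l| .
\]
By \eqref{test}, $2M\ge\cosh(\lambda H/2)$, which is the claim.

\emph{Triangulated graphs.} Start at $m$ and pass repeatedly to the neighbor of
largest index, until a leader is reached. This gives followers
$l_1<\dots<l_N=m$. The other neighbors of $l_k$ are neighbors of $l_{k-1}$.
Hence each neighbor of $l_k$ is either some $l_i$ or a leader (put $i=0$), and
it is a neighbor of all of $l_{i+1},\dots,l_k$. In particular these followers
form a closed subsystem, which inherits \eqref{perf}, and we restrict to it.

Write $q_k=p_{l_k}^*$. Choose a Cartesian coordinate that is at most $0$ at the
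leaders and equals $H$ at $m$. For each integer $y\in[1,H]$, \emph{mark} the
first index at which the coordinate is at least $y$. Its coordinate lies in
$[y,y+1)$. Let $L=\lceil(128KT/\delta)^{1/2}\rceil\ge2$, and form
$\lfloor H/2L\rfloor$ consecutive blocks of $2L$ marked indices. Define
\[
\xi^k(p)=a_0+\sum_{i\le k}\omega_i\times(p-q_i),\qquad\psi_{l_k}=\xi^k(q_k),
\]
where $\omega_i=0$ except at the indices of the blocks.

Suppose that $\xi^k$ is the constant $a$ just before a block. Let $\pi_i=-1$ on
the first half of the block and $\pi_i=1$ on the second. Then $g=\sum\pi_iq_i$
has $|g|\ge L^2-L\ge L^2/2$. Take an orthonormal basis whose vectors all have
inner product $|a|/\sqrt3$ with $a$. One of them, $\hat n$, satisfies
$|\hat n\times g|\ge L^2/3$. Put
$\omega_i=\pm\pi_i|a|\hat n/|\hat n\times g|$, with one sign for the whole
block. Since $\sum\omega_i=0$, the field after the block is again a constant
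$a'$, and $|a'-a|=|a|$. One of the two signs gives $|a'|^2\ge2|a|^2$.

From the start of this block to the start of the next, the component of $\psi$
along $\hat n$ is $|a|/\sqrt3$, and all rotations used so far have
$|\omega_i|\le3|a|/L^2$. For a neighbor $j$ of $l_k$, the difference
$\xi^k(p_j^*)-\psi_j$ involves only indices $i$ with $|q_i-p_j^*|\le1$, and at
most three of these are marked. By \eqref{defect},
\[
|(\mathcal A\psi)_{l_k}|\le\frac{9K|a|}{L^2}
\le\frac{16K}{L^2}|\psi_{l_k}|\le\frac\delta{8T}|\psi_{l_k}| .
\]
Now \eqref{test} gives $2M\ge2^{\lfloor H/2L\rfloor/2}$, which is the claim.

\end{document}
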